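# When Does an Oblique Dual Exist? Measurement Thresholds for Restricted Biorthogonality, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Oblique pursuits such as ObSTP are guaranteed when the measurement matrix has a dual with the restricted biorthogonality property (RBOP). In two anisotropic models, we determine up to logarithmic factors how many measurements are needed for such a dual to exist. The dual may depend on the measurement matrix in any way. Let $N$ be the dimension, $s\ge2$ the order and $0<\theta<1$ the RBOP constant. The first model is a matrix with independent standardized subgaussian entries times an arbitrary fixed matrix, which includes Gaussian rows with any covariance. There a variational formula in the covariance gives the threshold up to a factor $O(\log(eN/s))$. For Fourier sampling with an arbitrary density and $s\le\theta^2N$, a second formula gives it up to a factor $O(\log^2s\log^2N)$. Both upper bounds enlarge $\theta$ by a fixed factor, which can be arbitrarily close to one. It follows that the usual inverse-covariance dual can lose an unbounded factor. It also follows that on some Gaussian ensembles every RBOP dual needs order $s^2$ measurements, while $l_1$ minimization needs $O(s\log s)$.

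**Keywords:** Compressed sensing, oblique pursuit, restricted biorthogonality property, anisotropic measurements, variable density sampling

## I. Introduction

In compressed sensing, an $s$-sparse vector $x$ of length $N$ is estimated from
$$y=\Phi x+e, \tag{1}$$
where $\Phi$ has $m$ rows and $e$ is a perturbation. Thresholding algorithms locate the support through the proxy $\Phi^*y$. Their classical analysis uses the following constant.

**Definition 1** (see [16]): The restricted isometry constant $\delta_s(\Phi)$ is the largest spectral norm of an $s\times s$ principal submatrix of $\Phi^*\Phi-I$.

When $\Sigma=\mathbb E\Phi^*\Phi$ is far from the identity on sparse vectors, this constant stays large however many measurements are taken. Lee, Bresler and Junge [2] therefore use the proxy $\tilde\Phi^*y$. Here $\tilde\Phi$ is a second $m\times N$ matrix, which we call a dual.

**Definition 2** (see [2]): The restricted biorthogonality constant $\theta_s(X)$ of an $N\times N$ matrix $X$ is the largest spectral norm of an $s\times s$ principal submatrix of $X-I$. The RBOP requires $\theta_s(\tilde\Phi^*\Phi)$ to be small.

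Liu [1] analyzes oblique subspace thresholding pursuit (ObSTP) under the RBOP, suggests the dual $\Phi\Sigma^{-1}$, and presents the RBOP as free of ideal assumptions. This leaves a basic question open. For a given anisotropic ensemble, when is there any dual with the RBOP, and which one should be used?

Earlier work gives partial answers. Sufficient conditions for particular duals of random frame matrices are proved in [2]. Duals are optimized for coherence-type criteria in [3, 4], and the criterion of [4] is shown there to be limited to sparsity $O(\sqrt m)$. Guarantees for $l_1$ methods with anisotropic rows appear in [5, 6, 7]. Lower bounds for the preconditioned Lasso are proved in [8], and [17] separates the null space property from restricted isometry after row operations. We know of no earlier matching bounds for the best RBOP dual of a general covariance or sampling density.

Our main contribution is such a pair of bounds, matching up to logarithmic factors, in each of two models. Theorem 1 treats independent subgaussian entries composed with any fixed matrix. Theorem 2 treats Fourier samples from any density, for $s\le\theta^2N$. The lower bounds cover every dual, including duals computed from $\Phi$ with unlimited effort. They concern the RBOP itself and do not assert that a particular algorithm fails without it.

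Some ingredients have precedents. Trading bias against variance in an approximate inverse is the idea of the debiased Lasso [10]. A few outlying eigenvalues are treated separately in [9]. Eigenvalue tails govern random matrices in [11, 12], and Lemma 4 below is an estimate of that known type.

Section II fixes the notation and constructs the dual. Section III states the results, Section IV works out examples, and Section V concludes. Section VI contains the proofs.

## II. Preliminaries

Throughout, $2\le s\le N$ and $0<\theta<1$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $X^\dagger$ for the pseudoinverse, and $\Pi_S$ for the projection onto the coordinates in $S$. The set $D_s$ consists of the $s$-sparse vectors of norm at most one. The operator $H_s$ keeps the $s$ entries of largest magnitude.

Let $\|X\|_{[s]}=\max_{|S|=s}\|X_{S,S}\|$. For $X\succeq0$ put
$$\lambda_s(X)=\|X\|_{[s]},\qquad \tau_s(X)=\max_{|S|=s}\operatorname{tr}X_{S,S}.$$
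Both functions are convex and monotone, and $\lambda_s\le\tau_s\le s\lambda_s$. We call $\lambda_s(\tilde\Phi^*\tilde\Phi)$ the *noise gain* of a dual. It is the best constant $\omega$ in $\|(\tilde\Phi^*e)_S\|^2\le\omega\|e\|^2$ for $|S|\le s$.

**The correlated model.** Let
$$\Phi=m^{-1/2}GA,\qquad \Sigma=A^*A. \tag{2}$$
Here $A\in\mathbb R^{n\times N}$ is fixed and arbitrary, so $\Sigma$ may be singular. The entries of $G\in\mathbb R^{m\times n}$ are independent, centered, of variance one, and of subgaussian norm at most $\sigma$. The positive constants $c,C,C_0,C_1$ depend only on $\sigma$.

**Definition 3:** Let $0<\omega\le\infty$. A pair $(B,R)$ of real $N\times N$ matrices is *admissible* if, with $\Omega=B^*\Sigma B$,
$$\theta_s(B^*\Sigma)\le\theta,\qquad \lambda_s(\Omega)\le\omega,\qquad 0\preceq R\preceq\Sigma .$$
Its *cost* is
$$s+\operatorname{rank}(\Sigma-R)+\frac{\lambda_s(R)\,\tau_s(\Omega)+\tau_s(R)\,\lambda_s(\Omega)}{\theta^2}. \tag{3}$$
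Let $M(\Sigma,s,\theta,\omega)$ be the infimum of the costs, with $\inf\emptyset=\infty$. We omit $\omega$ when it is infinite.

The matrix $B$ inverts $\Sigma$ approximately on sparse vectors. The matrix $R$ is the covariance that remains after a low-rank part is removed. Each admissible pair yields a dual.

---

**Algorithm 1: Deflated oblique dual**

Inputs: $\Phi$, $A$ and an admissible pair $(B,R)$.

1) Let the columns of $V$ be an orthonormal basis of the range of $Q=(A^\dagger)^*(\Sigma-R)A^\dagger$.

2) Split $G$ into $G_1$ and $G_2$, with $m_1=\lfloor m/2\rfloor$ and $m_2=m-m_1$ rows.

3) Set $J=V(G_1V)^\dagger$, with $J=0$ if $Q=0$. Set $W=G_2^*G_2/m_2$.

Output: $\tilde\Phi^*=\sqrt m\,(AB)^*\big[\,(I-W)J,\ \ G_2^*/m_2\,\big]$.

---

The output uses $G$ only on the range of $A$, where $\Phi$ determines it. The first half of the measurements fits the low-rank part by least squares. The second half forms a proxy for the residual.

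**The Fourier model.** Let the coordinates be indexed by a finite abelian group of order $N$, and allow complex vectors and duals. For a character $\xi$ put $\hat x(\xi)=\sum_t x_t\overline{\xi(t)}$. Draw $\xi_1,\dots,\xi_m$ independently from a distribution $\nu$, and set
$$\Phi x=m^{-1/2}\big(\hat x(\xi_i)\big)_{i\le m}. \tag{4}$$
For a real function $w$ on the characters, let $K_w$ be the Hermitian matrix with
$$x^*K_wx=\sum_\xi w(\xi)|\hat x(\xi)|^2.$$
Its eigenvalues are $Nw(\xi)$, and $K_w^2=NK_{w^2}$.

**Definition 4:** Let
$$M_F(\nu,s,\theta)=\inf\Big\{\frac{s}{\theta^2}\lambda_s(K_{f^2\nu})+\frac s\theta\|f\|_\infty\ :\ \theta_s(K_{f\nu})\le\theta\Big\}, \tag{5}$$
where $f$ ranges over the real functions on the support of $\nu$. A finite infimum is attained, by compactness.

## III. Main Results

The first theorem shows that (3) governs the existence of a dual for every covariance.

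**Theorem 1:** Consider model (2), and let $M=M(\Sigma,s,\theta,\omega)$.

(i) Let $0<\varepsilon\le1$ and $0<\eta<1$, and suppose that
$$m\ge C\varepsilon^{-2}M\ln\frac{eN}{s\eta}.$$
Apply Algorithm 1 to an admissible pair of cost at most $2M$. With probability at least $1-\eta$, the output has $\theta_s(\tilde\Phi^*\Phi)\le(1+\varepsilon)\theta$ and noise gain at most $C\omega$.

(ii) Suppose that $m<cM$. With probability at least $1-2e^{-m}$, no matrix $\tilde\Phi$ has both $\theta_s(\tilde\Phi^*\Phi)\le\theta$ and noise gain at most $c\omega$.

Proof: See Appendices B and C.

**Remark 1:** For $\omega=\infty$, part (ii) excludes every dual with $\theta_s\le\theta$. The logarithm in (i) cannot be removed in general. For $\Sigma=I$ and $\theta=1/20$ we have $M=O(s)$. However, $\theta_s\le1/10$ implies the null space property of order $s$, which requires $m\ge cs\ln(eN/s)$ [16, Chapter 10].

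We take ObSTP [1] with step size $\mu=1$. Its fitting step on a set $S$ returns the vector $z$ supported on $S$ with $(\tilde\Phi^*(y-\Phi z))_S=0$.

**Corollary 1:** In model (2), let $3s\le N$, $\omega<\infty$ and
$$m\ge C\,M(\Sigma,3s,1/16,\omega)\ln\frac{eN}{s\eta}.$$
With probability at least $1-\eta$, ObSTP with the dual of Theorem 1 satisfies
$$\|x-x^t\|\le2^{-t}\|x\|+C\sqrt\omega\,\|e\|$$
for all $s$-sparse $x$, all $e$ and all iterations $t$.

The formula simplifies for a standard class of covariances.

**Corollary 2:** Suppose that $\Sigma\succeq I$, $\max_i\Sigma_{ii}\le\beta$ and $\theta\le1/2$. Put
$$M_0=s+\inf_{0\preceq R\preceq\Sigma}\Big[\operatorname{rank}(\Sigma-R)+\frac{s\,\lambda_s(R)}{\theta^2}\Big].$$
Then $M_0/(4\beta)\le M(\Sigma,s,\theta)\le2M_0$.

Proof: Both corollaries are proved in Appendix D.

The second theorem shows that, for Fourier sampling, signed weights fixed in advance are nearly as good as any dual.

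**Theorem 2:** Consider model (4) with $s\le\theta^2N$, and let $M_F=M_F(\nu,s,\theta)$.

(i) Let $0<\varepsilon\le1$ and $m\ge C\varepsilon^{-2}M_F\ln^2(2s)\ln^2(2N)$, where $C$ is absolute. Let $f$ attain (5). With probability at least $0.99$, the dual $\tilde\Phi=\operatorname{diag}(f(\xi_i))\Phi$ has $\theta_s(\tilde\Phi^*\Phi)\le(1+\varepsilon)\theta$.

(ii) For every $m$, the probability that some dual has $\theta_s(\tilde\Phi^*\Phi)\le\theta$ is at most $43m/M_F$.

Proof: See Appendix E.

**Remark 2:** The inverse-density dual of [2] is the choice $f=1/(N\nu)$, which requires $\nu>0$ everywhere. Formula (5) also covers densities that are very small or zero on part of the spectrum.

**Remark 3:** The RBOP is necessary for one oblique thresholding step to contract uniformly. Suppose that $2s\le N$ and $\|H_{2s}(\tilde\Phi^*\Phi x)-x\|\le\rho\|x\|$ for all $s$-sparse $x$. Fix $x$ supported on $S$ with $|S|=s$, and put $z=\tilde\Phi^*\Phi x$ and $z'=H_{2s}(z)$. At least $s$ retained entries lie outside $S$, so
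$$\|(z-z')_S\|\le\|z'_{S^c}\|\le\rho\|x\|.$$
Hence $\|(z-x)_S\|\le2\rho\|x\|$, that is, $\theta_s\le2\rho$.

## IV. Examples

We evaluate the thresholds analytically and report no simulations. In Examples 1–3, $\theta=1/10$ and $\omega=\infty$.

The lower estimates use the following test. Let $u_1,\dots,u_q\in D_s$ satisfy $(u_k^*\Sigma u_l)_{k,l}\succeq\gamma I$. Then, for $R\succeq0$,
$$\operatorname{rank}(\Sigma-R)\le q/2\quad\Longrightarrow\quad\lambda_s(R)\ge\gamma/2. \tag{6}$$
Indeed, at least $q/2$ eigenvalues of $(u_k^*Ru_l)_{k,l}$ are at least $\gamma$. Its trace is therefore at least $q\gamma/2$.

**Example 1 (strong factors).** Let $\Sigma=I+L$, where $L\succeq0$ has rank $j$. The pair $(\Sigma^{-1},I)$ gives $M\le j+201s$, however large $L$ is.

For comparison, take Gaussian $G$, $L=t\mathbf 1\mathbf 1^*$ and the dual $\Phi\Sigma^{-1}$. The $(1,2)$ entry of $\tilde\Phi^*\Phi$ averages $m$ independent products of two independent centered Gaussians. Their variances are $(\Sigma^{-1})_{11}\ge1/2$ and $1+t$. This dual therefore needs $m\ge ct$ to have $\theta_s\le\theta$ with probability $1/2$, and its loss is unbounded as $t\to\infty$.

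**Example 2 (correlated groups).** Let $b\le s$ divide $N$, and let $\Sigma$ be block diagonal with blocks $I_b+\mathbf 1\mathbf 1^*$. Then
$$M\asymp\min\{sb,\ s+N/b\}.$$
The upper estimate follows from Corollary 2 with $R=\Sigma$ and $R=I$. The lower estimate follows from Corollary 2 and (6), applied to the $N/b$ normalized block indicators with $\gamma=1+b$.

Take Gaussian $G$, $b=s$ and $N=s^3$. Every dual then needs $m\ge cs^2$. On the other hand, [5, Theorem 1] gives, with probability at least $1-Ce^{-cm}$,
$$\|\Phi h\|\ge\tfrac14\|h\|-9\sqrt{2\ln N/m}\,\|h\|_1\quad\text{for all }h.$$
So $m\ge Cs\ln s$ yields the null space property of order $s$, and $l_1$ minimization recovers every $s$-sparse vector.

**Example 3 (random walk).** Let $A_{ti}=1$ for $t\le i$ and $A_{ti}=0$ otherwise, so that $\Sigma_{ij}=\min(i,j)$. If $s\le N^{1/4}$, then
$$M\asymp s\sqrt N .$$

For the upper estimate take $B=\Sigma^{-1}$, so that $\Omega=\Sigma^{-1}\preceq4I$. Let $P_E$ project onto the span of every $L$-th column of $A$, where $L=\lceil\sqrt N/s\rceil$. Put $R=A^*(I-P_E)A$. Then $R_{ii}\le L$, and the cost is at most $s+N/L+8s^2L/\theta^2$.

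For the lower estimate, let $e_i$ be the coordinate vectors and put $e_0=0$. Every admissible $B$ has
$$e_i^*B^*\Sigma(e_i-e_{i-1})\ge1-\sqrt2\theta,\qquad \|A(e_i-e_{i-1})\|=1.$$
Hence $\Omega_{ii}\ge1/2$ and $\tau_s(\Omega)\ge s/2$.

Put $j=\lfloor s\sqrt N/4\rfloor$. We may assume $\operatorname{rank}(\Sigma-R)\le j$. Take $2j$ consecutive intervals of length $L'=\lfloor N/(2j)\rfloor\ge\max(2s,\sqrt N/s)$. Let $u_k$ be the normalized indicator of the last $s$ indices in the $k$-th interval. For all scalars $\alpha_k$,
$$\Big\|A\sum_k\alpha_ku_k\Big\|^2\ge\frac{sL'}2\sum_k\Big(\sum_{l\ge k}\alpha_l\Big)^2\ge\frac{sL'}8\|\alpha\|^2.$$
By (6), $\lambda_s(R)\ge\sqrt N/16$, so the cost is at least $cs\sqrt N$.

**Example 4 (Walsh sampling).** Fix any $\theta<1$ and an integer $d\ge1+4/(1-\theta)$. For each $r=4^\ell$ with $\ell\ge1$, there is an explicit set $\Lambda$ of Walsh frequencies, with $N=r^{2d}$, that has two properties:

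* $l_1$ minimization recovers every vector with fewer than $r^2/(8d^d)$ nonzero entries from its samples on $\Lambda$.
* No matrix whose rows are taken from $\Lambda$ has a dual with $\theta_{2r}\le\theta$.

Appendix F gives the construction.

## V. Conclusion

In models (2) and (4), the formulas (3) and (5) determine the number of measurements needed for an RBOP dual, up to the logarithmic factors and under the conditions of Theorems 1 and 2. In the correlated model, approximate inversion and removal of a low-rank part are enough to approach the best dual. In the Fourier model, signed weights are enough. The examples show that the RBOP tolerates arbitrarily strong low-rank anisotropy, yet can be much more demanding than $l_1$ recovery.

We have not closed the logarithmic gaps. The formulas involve sparse eigenvalues, and we do not claim that they can be optimized in polynomial time. General random frames also remain open.

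## VI. Appendix

### A. Off-diagonal blocks

**Lemma 1:** Suppose that $\|P\|_{[s]}\le\theta$. Then every submatrix of $P$ with at most $s$ rows and $s$ columns has norm at most $3\theta$. Moreover,
$$\|P\|\le6\theta N/s,\qquad \|Px\|^2\le18\theta^2N/s\quad(x\in D_s).$$

Proof: Split the row set and the column set into at most three parts of size at most $\lfloor s/2\rfloor$. Each resulting block lies in an $s\times s$ principal submatrix, which proves the first claim. For the other two, partition all indices into $\lceil N/s\rceil\le2N/s$ sets of size at most $s$. ∎

### B. Proof of Theorem 1(i)

We use the matrix deviation inequality [13]. Let $G$ be as in (2), let $\mathcal T\subset\mathbb R^n$ be bounded, and let $g$ be standard Gaussian. With probability at least $1-2e^{-t^2}$,
$$\sup_{v\in\mathcal T}\big|\|Gv\|-\sqrt m\|v\|\big|\le C\Big(\mathbb E\sup_{v\in\mathcal T}\langle g,v\rangle+t\sup_{v\in\mathcal T}\|v\|\Big). \tag{7}$$

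**Lemma 2:** Let $U,U'\in\mathbb R^{n\times N}$ be fixed, with $X=U^*U$ and $X'=U'^*U'$. Let $\mathcal L\ge\ln(eN/s)$ and $m\ge s\mathcal L$. With probability at least $1-2e^{-\mathcal L}$,
$$\big\|U^*(G^*G/m-I)U'\big\|_{[s]}^2\le\frac{C\mathcal L}m\big[\lambda_s(X)\tau_s(X')+\tau_s(X)\lambda_s(X')\big].$$

Proof: The claim is trivial if either matrix is zero. Otherwise rescale so that $\lambda_s(X)=\lambda_s(X')=1$. Then $\tau=\tau_s(X)+\tau_s(X')$ lies in $[2,2s]$.

Write $(U^*g)_i=\sqrt{X_{ii}}\,g_i$, where each $g_i$ is standard Gaussian. For $t\ge0$,
$$\max_{|S|=s}\sum_{i\in S}X_{ii}g_i^2\le t\,\tau_s(X)+\sum_iX_{ii}(g_i^2-t)_+ .$$
We have $\operatorname{tr}X\le(N/s)\tau_s(X)$ and $\mathbb E(g_i^2-t)_+\le2e^{-t/2}$. The choice $t=2\ln(N/s)$ gives
$$\mathbb E\sup_{x\in D_s}\langle g,Ux\rangle\le\sqrt{2\mathcal L\,\tau_s(X)},$$
and likewise for $U'$.

Apply (7) to $\mathcal T=UD_s+U'D_s$ with $t=\sqrt{\mathcal L}$. On $\mathcal T$, the numbers $\|Gv\|/\sqrt m$ and $\|v\|\le2$ differ by at most $\delta=C\sqrt{\mathcal L\tau/m}$. Hence
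$$|v^*(G^*G/m-I)v|\le\delta(\delta+4).$$
Since $m\ge s\mathcal L$, the number $\delta$ is bounded by a constant. Polarization with $v=Ux\pm U'x'$ completes the proof. ∎

Now let $(B,R)$ have cost at most $2M$, and put $\mathcal L=\ln(eN/(s\eta))$. Since $0\preceq\Sigma-R\preceq A^*A$, the matrix $Q$ satisfies
$$A^*QA=\Sigma-R,\qquad 0\preceq Q\preceq VV^*,\qquad \operatorname{rank}Q\le2M.$$
Therefore $A_0=(I-VV^*)A$ satisfies
$$A_0^*A_0\preceq A^*(I-Q)A=R. \tag{8}$$

Consider the range of $V$, together with the spans of any $s$ columns of $A_0$ and of any $s$ columns of $AB$. These are at most $2\binom Ns+1$ subspaces, each of dimension at most $2M$. Their unit vectors have Gaussian width at most $C\sqrt{M\mathcal L}$. By (7), with probability at least $1-\eta/4$,
$$\tfrac12\sqrt{m_i}\|v\|\le\|G_iv\|\le2\sqrt{m_i}\|v\|\qquad(i=1,2) \tag{9}$$
on all these subspaces.

Put $Z=I-JG_1$. On this event $ZV=0$ and $\|J\|\le2/\sqrt{m_1}$. For $s$-sparse $x$, (8) and (9) give
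$$\|ZAx\|=\|ZA_0x\|\le5\|A_0x\|\le5\sqrt{x^*Rx}. \tag{10}$$
Thus $\lambda_s$ and $\tau_s$ of $(ZA)^*ZA$ are at most $25$ times those of $R$.

Multiplying out the output of Algorithm 1 gives
$$\tilde\Phi^*\Phi=(AB)^*\big[(I-W)JG_1+W\big]A=B^*\Sigma+(AB)^*(W-I)ZA .$$
The matrix $Z$ depends only on $G_1$. Condition on $G_1$, and apply Lemma 2 to $G_2$ with $U=AB$ and $U'=ZA$. Outside a further event of probability $2e^{-\mathcal L}\le3\eta/4$,
$$\theta_s(\tilde\Phi^*\Phi)\le\theta+C\theta\sqrt{M\mathcal L/m}\le(1+\varepsilon)\theta .$$

Finally, let $u=ABx$ with $x\in D_s$. By (9), $\|V^*(I-W)u\|\le5\|u\|$. Hence
$$\|\tilde\Phi x\|^2=m\|J^*(I-W)u\|^2+\frac m{m_2^2}\|G_2u\|^2\le\Big(\frac{100m}{m_1}+\frac{4m}{m_2}\Big)\|u\|^2\le C\omega .\qquad∎$$

### C. Proof of Theorem 1(ii)

We first show that the part of $\Sigma$ that cannot be removed at rank $O(m)$ forces every good dual to be small. We then average the duals to obtain a deterministic $B$.

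For $Y\succeq0$, let $t_k(Y)$ be the sum of its eigenvalues other than the $k$ largest. Define
$$\mathcal X=\operatorname{conv}\{xx^*:x\in D_s\},\qquad \mathcal X'=\operatorname{conv}\{\Pi_S:|S|\le s\}.$$
For $R\succeq0$, the maximum of $\operatorname{tr}(XR)$ is $\lambda_s(R)$ over $\mathcal X$ and $\tau_s(R)$ over $\mathcal X'$. For an integer $k\ge1$ put
$$a=\max_{X\in\mathcal X}t_{2k}(AXA^*),\qquad a'=\max_{X\in\mathcal X'}t_{2k}(AXA^*).$$

**Lemma 3:**

(a) There is $0\preceq R\preceq\Sigma$ with $\operatorname{rank}(\Sigma-R)\le8k$, $\lambda_s(R)\le2a$ and $\tau_s(R)\le2a'$.

(b) There are $X_0\in\mathcal X$ and $X_0'\in\mathcal X'$, with diagonal entries at most $1/k$ and $s/k$ respectively, such that $t_k(AX_0A^*)\ge a$ and $t_k(AX_0'A^*)\ge a'$.

Proof: (a) By Ky Fan's principle,
$$t_{2k}(Y)=\min\{\operatorname{tr}((I-Q)Y):0\preceq Q\preceq I,\ \operatorname{tr}Q\le2k\}.$$
The minimax theorem gives matrices $Q,Q'$ in this set with
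$$\lambda_s(A^*(I-Q)A)=a,\qquad\tau_s(A^*(I-Q')A)=a'.$$
Let $E$ be spanned by the eigenvectors of $Q$ and $Q'$ with eigenvalue above $1/2$. Then $\dim E\le8k$. The orthogonal projection $P_E$ satisfies $I-P_E\preceq2(I-Q)$ and $I-P_E\preceq2(I-Q')$. Take $R=A^*(I-P_E)A$.

(b) Take a maximizer $X$. Let $\Pi$ delete the $k$ coordinates with the largest diagonal entries, or all coordinates if $k\ge N$. The matrix $\Pi X\Pi$ lies in the same convex set, and its diagonal entries are at most $\operatorname{tr}X/k$. The matrices $A\Pi X^{1/2}$ and $AX^{1/2}$ differ by rank at most $k$. The Eckart–Young theorem therefore gives $t_k(A\Pi X\Pi A^*)\ge t_{2k}(AXA^*)$. ∎

**Lemma 4:** Let $Y\succeq0$ be fixed and let $k\ge C_0m$, for a suitable $C_0\ge1$. With probability at least $1-e^{-2m}$, we have $GYG^*\succeq\frac12t_k(Y)I_m$.

Proof: Assume $t_k(Y)>0$. Form $Y'\preceq Y$ by lowering the $k$ largest eigenvalues to the $k$-th one. Then $T=\operatorname{tr}Y'$ satisfies
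$$T\ge t_k(Y),\qquad\|Y'\|\le T/k,\qquad\|Y'\|_F^2\le T^2/k.$$
For a fixed unit vector $h$, the coordinates of $z=G^*h$ are independent, centered, of variance one, and of subgaussian norm at most $C$. The Hanson–Wright inequality [14] states that
$$\Pr(|z^*Y'z-T|>t)\le2\exp\big(-c\min\{t^2/\|Y'\|_F^2,\ t/\|Y'\|\}\big).$$
At $t=T/4$ the right side is at most $2e^{-ck}$. A $1/4$-net of the sphere with at most $9^m$ points gives $\|GY'G^*-TI\|\le T/2$, except with probability $2\cdot9^me^{-ck}\le e^{-2m}$. ∎

We now prove the contrapositive of (ii). Let $\mathcal D$ be the event that some dual has $\theta_s\le\theta$ and noise gain at most $\omega/C_1$, where $C_1$ is fixed in (12). Assume $\Pr(\mathcal D)\ge2e^{-m}$. Since $\theta<1$, this forces $s\le m$. We must show that $M\le Cm$.

Put $k=\lceil C_0m\rceil$. By Lemmas 3 and 4, with probability at least $1-2e^{-2m}$,
$$\Phi X_0\Phi^*\succeq\frac a{2m}I,\qquad \Phi X_0'\Phi^*\succeq\frac{a'}{2m}I. \tag{11}$$
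On $\mathcal D$, choose the permitted dual of least Frobenius norm. It is unique by convexity, and it is a semialgebraic, hence measurable, function of $G$. For a sufficiently large finite $L$, the event
$$\mathcal E=\mathcal D\cap\{(11)\text{ holds}\}\cap\{\|\tilde\Phi\|_F\le L\}$$
has probability at least $e^{-m}$. Write $\mathbb E'$ for expectation conditional on $\mathcal E$.

*Step 1: averaging.* Define
$$U=m^{-1/2}\,\mathbb E'[G^*\tilde\Phi],\qquad B=A^\dagger U.$$
Then $B^*\Sigma=U^*A=\mathbb E'[\tilde\Phi^*\Phi]$. Convexity gives $\theta_s(B^*\Sigma)\le\theta$.

For a unit vector $v$, the coordinates of $Gv$ are independent and subgaussian, so $\mathbb E\exp(\|Gv\|^2/C)\le e^m$. Jensen's inequality and $\Pr(\mathcal E)\ge e^{-m}$ give $\mathbb E'\|Gv\|^2\le C_1m$ with $C_1=2C$. By Cauchy–Schwarz,
$$\langle v,Ux\rangle^2=\frac1m\big(\mathbb E'\langle Gv,\tilde\Phi x\rangle\big)^2\le C_1\,\mathbb E'\|\tilde\Phi x\|^2 .$$
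Consequently
$$\Omega=U^*AA^\dagger U\preceq U^*U\preceq C_1\,\mathbb E'[\tilde\Phi^*\tilde\Phi]. \tag{12}$$
In particular $\lambda_s(\Omega)\le\omega$.

If $N<16m$, the admissible pair $(B,0)$ has cost at most $s+N\le17m$, and we are done. Assume from now on that $N\ge16m$.

*Step 2: a rank bound.* We claim that
$$s\le288\theta^2m. \tag{13}$$
For $\theta>1/2$ this follows from $s\le m$. Otherwise, fix an outcome in $\mathcal E$. The matrix $\tilde\Phi^*\Phi$ has rank at most $m$ and trace at least $N/2$. With Lemma 1 this gives
$$\frac{N^2}{4m}\le\|\tilde\Phi^*\Phi\|_F^2\le N\Big(2+\frac{36\theta^2N}s\Big).$$
Since $2\le N/(8m)$, (13) follows.

*Step 3: the size of the dual.* On $\mathcal E$, put $P=\tilde\Phi^*\Phi-I$. For $|S|=s$, (11) and Lemmas 1 and 3(b) give
$$\frac a{2m}\|\tilde\Phi\Pi_S\|_F^2\le\|\Pi_S(I+P)X_0^{1/2}\|_F^2\le2\operatorname{tr}(\Pi_SX_0)+2\max_{x\in D_s}\|\Pi_SPx\|^2\le\frac{2s}k+18\theta^2 .$$
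Since $X_0'$ is diagonal, for $x\in D_s$ they also give
$$\frac{a'}{2m}\|\tilde\Phi x\|^2\le\|X_0'^{1/2}(x+P^*x)\|^2\le\frac{2s}k+2\max_{|S|\le s}\|\Pi_SP^*x\|^2\le\frac{2s}k+18\theta^2 .$$
By (13), both right sides are at most $600\theta^2$. Averaging and using (12), we obtain
$$a\,\tau_s(\Omega)\le1200C_1\theta^2m,\qquad a'\lambda_s(\Omega)\le1200C_1\theta^2m .$$
With $R$ from Lemma 3(a), the pair $(B,R)$ is admissible. Its cost is at most $s+8k+4800C_1m\le Cm$. ∎

### D. Proofs of the corollaries

*Corollary 1.* This is the standard pursuit argument of [1, 2], included for completeness. Theorem 1 with $\varepsilon=1$ gives $\vartheta=\theta_{3s}(\tilde\Phi^*\Phi)\le1/8$ and
$$\zeta=\max_{|S|\le3s}\|(\tilde\Phi^*e)_S\|\le C\sqrt\omega\|e\|.$$
The fit $z$ on a set $S$ of size at most $2s$ satisfies $\|(x-z)_S\|\le\vartheta\|x-z\|+\zeta$. Hence
$$\|x-z\|\le\frac{\|x_{S^c}\|+\zeta}{1-\vartheta}. \tag{14}$$

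Put $d_t=\|x-x^t\|$. An iteration first fits on an enlargement of the previous support and keeps the $s$ largest entries. By (14), the resulting vector $u$ has
$$\|x-u\|\le\frac{2(d_{t-1}+\zeta)}{1-\vartheta}.$$
It then selects the set $S'$ of the $s$ largest entries of $g=u+\tilde\Phi^*(y-\Phi u)$. Let $S\supseteq\operatorname{supp}x$ have size $s$. From $\|g_{S\setminus S'}\|\le\|g_{S'\setminus S}\|$ we get
$$\|x_{S'^c}\|\le\sqrt2\,\|(g-x)_{S\cup S'}\|\le\sqrt2\,(\vartheta\|x-u\|+\zeta).$$
The final fit on $S'$ and (14) give $d_t\le d_{t-1}/2+4\zeta$. Since $x^0=0$, the claim follows. ∎

*Corollary 2.* For $B=\Sigma^{-1}$ we have $\Omega\preceq I$. The numerator in (3) is then at most $2s\lambda_s(R)$. Conversely, every admissible $B$ has
$$\tfrac14\le(B^*\Sigma)_{ii}^2\le\Omega_{ii}\Sigma_{ii},$$
so $\tau_s(\Omega)\ge s/(4\beta)$. ∎

### E. Proof of Theorem 2

**Lemma 5:** Suppose that the rows of $\Phi$ are Fourier samples and some dual has $\theta_s\le\theta$. Then some real $w$ supported on the sampled characters has $\theta_s(K_w)\le\theta$.

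Proof: Average $\tilde\Phi^*\Phi$ over conjugation by all translations, and take the Hermitian part. Neither operation increases $\theta_s$. The average commutes with translations, so it is diagonal in the character basis. It annihilates each unsampled character, because that character and its translates lie in $\ker\Phi$. Its Hermitian part is the required $K_w$. ∎

*Part (ii).* Let $\mathcal E$ be the event that a dual exists, and suppose that $p=\Pr(\mathcal E)>0$. On $\mathcal E$, choose $w$ by Lemma 5. Lemma 1 and $s\le\theta^2N$ give $\|K_w\|\le7\theta N/s$ and $\|K_wx\|\le6\theta\sqrt{N/s}$ for $x\in D_s$. Equivalently,
$$\|w\|_\infty\le7\theta/s,\qquad\lambda_s(K_{w^2})\le36\theta^2/s .$$

Define $f$ by $f\nu=\mathbb E[w\mid\mathcal E]$. Then $\theta_s(K_{f\nu})\le\theta$. Conditionally on $\mathcal E$, a character $\xi$ is sampled with probability at most $m\nu(\xi)/p$. This bound and Cauchy–Schwarz give
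$$\|f\|_\infty\le\frac{7\theta m}{sp},\qquad f^2\nu\le\frac mp\,\mathbb E[w^2\mid\mathcal E].$$
Substitution in (5) yields $M_F\le43m/p$.

*Part (i).* We use the entropy estimate of Rudelson and Vershynin [15] (see also [16, Section 12.5]). If $\mathcal N(t)$ is the covering number of $D_s$ at radius $t$ in the norm $\|\hat x\|_\infty$, then
$$\int_0^\infty\sqrt{\ln\mathcal N(t)}\,dt\le C\sqrt s\,\ln(2s)\ln(2N).$$

For real numbers $\alpha_i$, put $\rho^2=\sup_{x\in D_s}\sum_i\alpha_i^2|\hat x(\xi_i)|^2$. For $x,z\in D_s$,
$$\sum_i\alpha_i^2\big(|\hat x(\xi_i)|^2-|\hat z(\xi_i)|^2\big)^2\le4\rho^2\|\hat x-\hat z\|_\infty^2 .$$
Dudley's inequality for independent signs $\epsilon_i$ therefore gives
$$\mathbb E_\epsilon\sup_{x\in D_s}\Big|\sum_i\epsilon_i\alpha_i|\hat x(\xi_i)|^2\Big|\le\kappa\sqrt s\,\rho,\qquad\kappa=C\ln(2s)\ln(2N). \tag{15}$$

Put
$$v=\lambda_s(K_{f^2\nu}),\qquad Y=\sup_{x\in D_s}\frac1m\sum_if(\xi_i)^2|\hat x(\xi_i)|^2 .$$
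Symmetrization and (15) with $\alpha_i=f(\xi_i)^2$ give $\mathbb EY\le v+2\kappa\sqrt{s/m}\,\|f\|_\infty\sqrt{\mathbb EY}$. Hence
$$\sqrt{\mathbb EY}\le\sqrt v+2\kappa\sqrt{s/m}\,\|f\|_\infty.$$
A second application, with $\alpha_i=f(\xi_i)$, gives
$$\mathbb E\|\tilde\Phi^*\Phi-K_{f\nu}\|_{[s]}\le2\kappa\sqrt{\frac sm}\sqrt{\mathbb EY}\le\theta\Big(2\kappa\sqrt{\frac{M_F}m}+\frac{4\kappa^2M_F}m\Big)\le\frac{\varepsilon\theta}{100}.$$
Markov's inequality completes the proof. ∎

### F. Construction for Example 4

Take the group $(\mathbb F_2^{2\ell})^{2d}$, and write a character as $\xi=(a_k,a_k')_{k\le2d}$ with $a_k,a_k'\in\mathbb F_2^\ell$. The function $F_k(\xi)=(-1)^{a_k\cdot a_k'}$ equals $\hat x_k$, where $x_k$ has entries $\pm r^{-1/2}$ on the $k$-th coordinate subgroup and is zero elsewhere. Thus $\|x_k\|=1$, and $\langle x_k,x_l\rangle=1/r$ for $k\ne l$.

Put $z_j=F_{2j-1}F_{2j}$ for $j\le d$. Let $\Lambda$ be the set where exactly one $z_j$ equals $-1$.

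*No dual exists.* The vectors $x_j^\pm=x_{2j-1}\pm x_{2j}$ are $2r$-sparse, with squared norms $2(1\pm1/r)$. On $\Lambda$,
$$\sum_j|\hat x_j^+|^2=4(d-1),\qquad\sum_j|\hat x_j^-|^2=4 .$$
If a dual existed, Lemma 5 would give $w$ supported on $\Lambda$ with $\theta_{2r}(K_w)\le\theta$. Summing the two identities against $w$ would give
$$(d-1)(1-\theta)\le(1+\theta)\frac{r+1}{r-1}<4,$$
contrary to the choice of $d$.

*Recovery by $l_1$ minimization.* On $\{\pm1\}^d$, let $w_0$ equal $2^d/d$ at the points with exactly one negative coordinate, and zero elsewhere. Put
$$p_0(z)=\prod_j\big(1+(1-2/d)z_j\big)\ge(2/d)^d .$$
Both functions are probability densities for the uniform measure, and both give every $z_j$ mean $1-2/d$. Therefore
$$p_0-w_0=\sum_{|I|\ge2}c_I\prod_{j\in I}z_j,\qquad|c_I|\le2 .$$
As a function of $\xi$, the product indexed by $I$ has Walsh coefficients of magnitude at most $r^{-|I|}$. So the entries of $K_{(p_0-w_0)/N}$ have magnitude at most $2^{d+1}r^{-2}$.

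If $\hat h$ vanishes on $\Lambda$, then
$$(2/d)^d\|h\|^2\le h^*K_{p_0/N}h=h^*K_{(p_0-w_0)/N}h\le2^{d+1}r^{-2}\|h\|_1^2 .$$
For $h\ne0$ and $|S|<r^2/(8d^d)$, this gives $\|h_S\|_1<\|h\|_1/2$. That is the null space property, which implies exact recovery [16, Chapter 4]. ∎

## References

[1] Y. Liu. Perturbation analysis of ObSTP for compressed sensing.

[2] K. Lee, Y. Bresler, M. Junge. Oblique pursuits for compressed sensing. IEEE Trans. Inf. Theory, 2013, 59(9).

[3] K. Schnass, P. Vandergheynst. Dictionary preconditioning for greedy algorithms. IEEE Trans. Signal Process., 2008, 56(5).

[4] A. Juditsky, A. Nemirovski. On verifiable sufficient conditions for sparse signal recovery via $\ell_1$ minimization. Math. Program., 2011, 127.

[5] G. Raskutti, M. Wainwright, B. Yu. Restricted eigenvalue properties for correlated Gaussian designs. J. Mach. Learn. Res., 2010, 11.

[6] M. Rudelson, S. Zhou. Reconstruction from anisotropic random measurements. IEEE Trans. Inf. Theory, 2013, 59(6).

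[7] R. Kueng, D. Gross. RIPless compressed sensing from anisotropic measurements. Linear Algebra Appl., 2014, 441.

[8] J. Kelner, F. Koehler, R. Meka, D. Rohatgi. On the power of preconditioning in sparse linear regression. FOCS, 2021.

[9] J. Kelner, F. Koehler, R. Meka, D. Rohatgi. Feature adaptation for sparse linear regression. NeurIPS, 2023.

[10] A. Javanmard, A. Montanari. Confidence intervals and hypothesis testing for high-dimensional regression. J. Mach. Learn. Res., 2014, 15.

[11] A. Hinrichs, D. Krieg, E. Novak, J. Prochno, M. Ullrich. Random sections of ellipsoids and the power of random information. Trans. Amer. Math. Soc., 2021, 374.

[12] P. Bartlett, P. Long, G. Lugosi, A. Tsigler. Benign overfitting in linear regression. Proc. Natl. Acad. Sci. USA, 2020, 117.

[13] C. Liaw, A. Mehrabian, Y. Plan, R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. Geometric Aspects of Functional Analysis, Springer, 2017.

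[14] M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. Electron. Commun. Probab., 2013, 18.

[15] M. Rudelson, R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. Comm. Pure Appl. Math., 2008, 61(8).

[16] S. Foucart, H. Rauhut. A Mathematical Introduction to Compressive Sensing. Birkhäuser, 2013.

[17] J. Cahill, X. Chen, R. Wang. The gap between the null space property and the restricted isometry property. Linear Algebra Appl., 2016, 501.
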